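# On the Loss Functions That Can Be Minimized by Pairwise and k-wise Comparison in Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk minimization in *label ranking* when the learner only knows how small subsets of the $m$ labels are ordered. Hüllermeier and Fürnkranz showed that *ranking by pairwise comparison* (RPC) minimizes the risk for the distances of Spearman and Kendall, and asked for a characterization of all losses with this property. We first give such a characterization. It implies a converse to their results: a label-invariant distance can be minimized by RPC only if it is a linear combination of these two. We then allow comparisons of $k$ labels and determine, up to absolute constants, the error that remains when exact minimization is impossible. For every loss that sums a nondecreasing subadditive cost $c$ of the rank displacements, the optimal worst-case excess risk is $\Theta(m\,c(\lceil m/k\rceil))$. For Spearman's footrule, the optimal approximation ratio is $1+\Theta(\min\{1,m/k^2\})$. Both results hold for all $k$ up to a constant fraction of $m$.

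## 1 Introduction

A common way to predict a structured object is to learn small parts of it and assemble them afterwards. In label ranking, the object is a total order of $m$ labels, and the parts are usually pairs. Ranking by pairwise comparison (RPC) estimates the probability that one label precedes another, and a ranking procedure then turns these estimates into a prediction.

Hüllermeier and Fürnkranz [9] examined what this approach achieves when the estimates are correct. Their main theorem says that weighted voting minimizes the expected sum of squared rank distances. They also showed that a different procedure minimizes the expected Kendall distance, and gave counterexamples with four labels for five other losses. They left open which losses RPC can minimize in general.

This paper makes two contributions. First, it answers that question, for arbitrary losses and for comparisons of any number $k$ of labels. For pairwise comparisons and label-invariant distances, the two known examples turn out to span all the others.

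Second, it quantifies what is lost when exact minimization fails. Earlier work on $k$-wise comparisons has treated the winners of positional scoring rules [2, 8] and the computation of disagreement measures [13]. For predicting a complete ranking under Spearman's footrule, the best guarantee from such data that we know of is the factor 2 implied by [7]. We prove upper and lower bounds that match up to constants. They show that a small normalized excess risk can be reached with $k$ independent of $m$, whereas the approximation ratio tends to 1 if and only if $k/\sqrt m\to\infty$.

Sections 2 and 3 fix the setting. Exact minimization is treated in Section 4 and approximate minimization in Section 5. Section 6 concludes, and the two appendices contain the longer proofs.

## 2 Label Ranking

### 2.1 Problem Setting

We identify the labels with $1,\dots,m$ and a ranking with a permutation $\tau\in\mathcal S_m$, where $\tau(i)$ is the position of label $i$. Each instance $\mathbf x$ has a distribution $P=\mathbb P(\cdot\mid\mathbf x)$ on $\mathcal S_m$. Risk can be minimized for each instance separately, so we suppress $\mathbf x$.

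A *loss* is any function $D:\mathcal S_m\times\mathcal S_m\to\mathbb R$. The risk of a prediction $\sigma$ and the minimal risk are

$$D(\sigma,P)=\sum_\tau P(\tau)D(\sigma,\tau),\qquad D^*(P)=\min_\sigma D(\sigma,P).$$

We call $\sigma$ *optimal* for $P$ if it attains this minimum.

### 2.2 Ranking Errors

A loss is *label-invariant* if $D(\sigma\pi,\tau\pi)=D(\sigma,\tau)$ for all $\pi\in\mathcal S_m$, so that the names of the labels do not matter. By a *distance* we mean a symmetric, label-invariant loss that is zero for $\sigma=\tau$ and positive otherwise. The triangle inequality is not required.

Our main examples are Kendall's distance $K$, which counts the pairs ordered differently by $\sigma$ and $\tau$, and Spearman's distance and footrule,

$$S(\sigma,\tau)=\sum_i(\sigma(i)-\tau(i))^2,\qquad F(\sigma,\tau)=\sum_i|\sigma(i)-\tau(i)|.$$

Diaconis and Graham [7] proved that

$$K\le F\le 2K. \tag{1}$$

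The Hamming distance counts the labels with $\sigma(i)\ne\tau(i)$. The Cayley distance from the identity to $\tau$ is $m$ minus the number of cycles of $\tau$. The Ulam distance from the identity is $m$ minus the length of a longest increasing subsequence.

## 3 Learning by k-wise Comparison

Let $2\le k\le m$. The *$k$-marginals* of $P$ are the distributions of the orders induced on the sets of at most $k$ labels. A *$k$-wise procedure* is any map, possibly randomized, from $k$-marginals to rankings. It *minimizes* $D$ if, for every $P$, its output is optimal with probability one. RPC is the case $k=2$. As in [9], we assume that the marginals are known exactly.

Let $V_k$ be the linear span of the functions on $\mathcal S_m$ that depend only on the relative order of at most $k$ labels. Knowing the $k$-marginals is the same as knowing $\mathbb E_Pf$ for all $f\in V_k$. We shall often use the following observation:

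> (∗) For a fixed label $i$, every polynomial of degree at most $k-1$ in the indicators $\mathbf 1[\tau(j)<\tau(i)]$, $j\neq i$, belongs to $V_k$.

Indeed, each monomial involves at most $k$ labels. Since $\tau(i)=1+\sum_{j\ne i}\mathbf 1[\tau(j)<\tau(i)]$, this covers all polynomials of degree at most $k-1$ in $\tau(i)$.

*Weighted voting* sorts the labels by decreasing $\sum_{j\ne i}P(\tau(i)<\tau(j))$, or equivalently by increasing expected position. Ties are broken by a fixed order. This procedure minimizes $S$ [9, Theorem 1]. Its output $\pi$ also satisfies [4]

$$K(\pi,P)\le 5K^*(P). \tag{2}$$

## 4 Minimizing the Ranking Error Exactly

### 4.1 Arbitrary Loss Functions

It is well known that a loss can be minimized from the expectations of features in which it is linear [15]. The converse needs an argument, because a procedure only has to find one optimal ranking and need not compute any risk. We perturb the distribution at points where several predictions are tied, a device familiar from lower bounds on the dimension of surrogate losses [1, 14].

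**Lemma 1** *Let $V$ be a linear space of functions on $\mathcal S_m$ that contains the constants. Let $\Omega$ be a connected, relatively open set of strictly positive distributions. Suppose that a procedure which sees only $(\mathbb E_Pf)_{f\in V}$ returns an optimal ranking for every $P\in\Omega$. If each of $\sigma,\sigma'$ is optimal for some member of $\Omega$, then $D(\sigma,\cdot)-D(\sigma',\cdot)\in V$.*

**Proof:** Fix a vector $z\in\mathbb R^{\mathcal S_m}$ orthogonal to $V$, and put $g(\sigma)=\sum_\tau z(\tau)D(\sigma,\tau)$. Let $P\in\Omega$. For all sufficiently small $|\varepsilon|$, the vector $P+\varepsilon z$ belongs to $\Omega$ and gives the procedure the same input as $P$. A ranking $\hat\sigma$ returned with positive probability is therefore optimal for all these distributions.

If $\sigma$ is any ranking optimal for $P$, then

$$0\le D(\sigma,P+\varepsilon z)-D(\hat\sigma,P+\varepsilon z)=\varepsilon\,(g(\sigma)-g(\hat\sigma))$$

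for both signs of $\varepsilon$. Thus $g$ takes a single value on the rankings optimal for $P$.

A ranking that is optimal for a distribution close enough to $P$ is also optimal for $P$. This single value is consequently a locally constant function of $P$, and hence constant on $\Omega$. We obtain $g(\sigma)=g(\sigma')$ for every $z\perp V$, which is the claim. □

Call a ranking *admissible* if it is optimal for some strictly positive distribution.

**Theorem 2** *A loss $D$ can be minimized by a $k$-wise procedure if and only if there is a function $u$ such that $D(\sigma,\cdot)-u\in V_k$ for all admissible $\sigma$. In particular, RPC can minimize $D$ if and only if there is a representation*

$$D(\sigma,\tau)=u(\tau)+w_0(\sigma)+\sum_{i<j}w_{ij}(\sigma)\,\mathbf 1[\tau(i)<\tau(j)]$$

*valid for all admissible $\sigma$ and all $\tau$. If $D$ is label-invariant, then every ranking is admissible and one can take $u=0$.*

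**Proof:** For necessity, apply Lemma 1 to the set of all strictly positive distributions, and let $u=D(\sigma',\cdot)$ for one admissible $\sigma'$.

Conversely, if $u$ exists, the $k$-marginals determine which admissible rankings have the smallest risk. Every $P$ is a limit of strictly positive distributions, and some ranking is optimal for infinitely many of them. This ranking is admissible and optimal for $P$. It therefore suffices to minimize over admissible rankings.

If $D$ is label-invariant, its row sums are equal, and so are its column sums. Hence every ranking is optimal for the uniform distribution. Averaging $D(\sigma,\cdot)-D(\sigma',\cdot)\in V_k$ over $\sigma'$ gives $D(\sigma,\cdot)\in V_k$. □

### 4.2 Spearman's and Kendall's Distances Span All Others

For distances, the criterion leaves only two degrees of freedom.

**Theorem 3** *Let $m\ge3$ and let $D$ be a distance. Then RPC can minimize $D$ if and only if*

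$$D=\alpha K+\beta S\qquad\text{with}\qquad \alpha+2\beta>0,\quad \alpha+m\beta>0. \tag{3}$$

*Every loss of the form (3) is a distance. It satisfies the triangle inequality if and only if $\beta\le0$, and it is minimized by weighted voting if and only if $\alpha=0$.*

**Proof:** Both $K(\sigma,\cdot)$ and $S(\sigma,\cdot)$ lie in $V_2$, the latter because $\sum_i\tau(i)^2$ is constant. So RPC can minimize all their linear combinations.

Now suppose that RPC minimizes $D$. Put $\phi_{ij}(\tau)=\operatorname{sign}(\tau(j)-\tau(i))$. The functions $1$ and $\phi_{ij}$, $i<j$, span $V_2$. They are linearly independent, since swapping two adjacent labels changes only one of them. By Theorem 2 and symmetry, all rows and columns of $D$ lie in $V_2$. Thus $D$ has a unique expansion in products of a basis function of $\sigma$ and a basis function of $\tau$.

Renaming the labels permutes these products up to sign and leaves $D$ unchanged. Exchanging the names $i$ and $j$ negates $\phi_{ij}(\sigma)\cdot1$ and $1\cdot\phi_{ij}(\tau)$. It also negates $\phi_{ij}(\sigma)\phi_{uv}(\tau)$ if $\{u,v\}$ is disjoint from $\{i,j\}$. The coefficients of these products therefore vanish. The remaining nonconstant products form two orbits, so $D$ is a linear combination of $1$,

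$$\Phi_1=\sum_{i<j}\phi_{ij}(\sigma)\phi_{ij}(\tau)\qquad\text{and}\qquad \Phi_2=\sum_{i,j,l\text{ distinct}}\phi_{ij}(\sigma)\phi_{il}(\tau).$$

We have $\Phi_1=\binom m2-2K$. Since $\sum_j\phi_{ij}(\tau)=m+1-2\tau(i)$, we also have $2\Phi_1+\Phi_2=\text{const}-2S$. As $D$ vanishes on the diagonal, it follows that $D=\alpha K+\beta S$.

To find the range of the coefficients, put $x_{ij}=(\phi_{ij}(\sigma)-\phi_{ij}(\tau))/2$. Then $K=\sum_{i<j}x_{ij}^2$ and $\sum_jx_{ij}=\tau(i)-\sigma(i)$. This gives the classical identities (cf. [6])

$$S=\sum_{i<j:\ x_{ij}\ne0}\big(|\sigma(i)-\sigma(j)|+|\tau(i)-\tau(j)|\big),$$

$$mK-S=\sum_{i<j<l}(x_{ij}+x_{jl}+x_{li})^2=:T.$$

The quantity $\phi_{ij}+\phi_{jl}+\phi_{li}=\pm1$ is the cyclic orientation of a triple, so $T$ counts the triples oriented differently by $\sigma$ and $\tau$. Hence $2K\le S\le mK$. The left inequality is tight for an adjacent swap and the right one for a cyclic shift. So $\alpha K+\beta S$ is positive off the diagonal exactly under the conditions in (3).

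Both $K$ and $T$ count disagreements and thus satisfy the triangle inequality. For $\beta\le0$, so does $D=(\alpha+m\beta)K-\beta T$. For $\beta>0$, keep the labels $4,\dots,m$ in place. The rankings $213$ and $132$ then have distance $2\alpha+6\beta$, while each has distance $\alpha+2\beta$ from $123$. This violates the triangle inequality.

Finally, weighted voting minimizes $\beta S$ for $\beta>0$. It sees only the expectations of $V=\operatorname{span}\{1,\tau(1),\dots,\tau(m)\}$. If it minimizes $D$, then Lemma 1 and the averaging step of Theorem 2 give $D(\mathrm{id},\cdot)\in V$. Now $S(\mathrm{id},\cdot)\in V$. On the other hand, the uniform distributions on $\{123,231,312\}$ and on $\{321,213,132\}$ have equal expected positions, but their expected Kendall distances from the identity are $4/3$ and $5/3$. So $K(\mathrm{id},\cdot)\notin V$, and $\alpha=0$. □

The family of aggregation rules joining Borda's rule (weighted voting) to Kemeny's rule is not new. Crisman [5] singled it out by representation theory, from symmetry and pairwise-compatibility conditions on the scores assigned to rankings. Theorem 3 derives it from the requirement that just one optimal ranking be recoverable from pairwise data.

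The counterexamples in [9] put equal mass on a ranking and its reversal, and it is suggested there that concentrated distributions are more benign. For exact minimization, concentration does not help. Fix $\varepsilon>0$, and let $\Omega$ consist of the strictly positive distributions that give mass above $1-\varepsilon$ to some two rankings differing by an adjacent swap. This is a union of open convex sets, one for each edge of a connected graph, and the sets of incident edges intersect. So $\Omega$ is connected. For a distance, every $\sigma$ is optimal near the point mass at $\sigma$. By Lemma 1 and the proofs above, (3) is necessary even if RPC only has to succeed on $\Omega$.

### 4.3 Limitations of Larger Comparisons

Halpern, Hossain and Tucker-Foltz [8], building on [2], characterized the positional scoring rules whose winner is determined by $k$-marginals. Part (a) below is the counterpart for ranking losses, and it uses the same polynomials.

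**Theorem 4**

*(a) A loss $\sum_iL(\sigma(i),\tau(i))$ can be minimized by a $k$-wise procedure if and only if each difference $L(a,\cdot)-L(a',\cdot)$ agrees on $\{1,\dots,m\}$ with a polynomial of degree at most $k-1$.*

*(b) For even $p$ with $2\le p\le m$, the loss $\sum_i(\sigma(i)-\tau(i))^p$ can be minimized if and only if $k\ge p$.*

*(c) The footrule, the Hamming distance, the Cayley distance and the 0/1-loss require $k=m$. For $m\ge4$, the Ulam distance requires $k\ge m-1$.*

**Proof:** Sufficiency in (a) follows from (∗), after subtracting the constant $\sum_iL(1,\tau(i))$.

For necessity, let $\tau$ be uniform and write $f_a(y)=\mathbb E[f(\tau)\mid\tau(a)=y]$. We claim that $f_a$ is a polynomial of degree at most $k-1$ whenever $f\in V_k$. It suffices to consider the indicator of one order on a set $J$ with $|J|\le k$. If $a\notin J$, then $f_a$ is constant. If this order has $r$ labels before $a$ and $r'$ after it, then $f_a(y)$ is proportional to $\binom{y-1}{r}\binom{m-y}{r'}$. This proves the claim.

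By Theorem 2, the claim applies to $f=D(\mathrm{id},\cdot)$ whenever a label-invariant loss $D$ can be minimized. For the loss in (a),

$$f_a(y)=\frac m{m-1}L(a,y)-\frac1{m-1}\sum_iL(i,y)+\text{a term independent of }y.$$

Considering $f_a-f_{a'}$ proves (a). Part (b) follows because $(a-y)^p-(a'-y)^p$ has degree exactly $p-1$ for $a\ne a'$.

For (c), the difference $L(1,y)-L(2,y)$ equals $1-2\cdot\mathbf 1[y=1]$ for the footrule and $\mathbf 1[y=2]-\mathbf 1[y=1]$ for the Hamming distance. Both have a nonzero finite difference of order $m-1$. For the 0/1-loss, $f_1(y)$ is a constant plus a nonzero multiple of $\mathbf 1[y=1]$, so it too has degree $m-1$. The same is true for the Cayley distance: given $\tau(1)=y$, deleting 1 from its cycle yields a uniform permutation of the other labels, and it removes a cycle exactly when $y=1$.

For the Ulam distance, let $A\subseteq I=\{2,\dots,m-1\}$. Let $\tau_A$ list $I\setminus A$ in decreasing order, then $1$, then $m$, then $A$ in increasing order. A set $J$ of at most $m-2$ labels either misses some $i\in I$ or equals $I$. Changing the membership in $A$ of $i$, or of $2$ in the second case, preserves the order on $J$. Thus $\sum_A(-1)^{|A|}f(\tau_A)=0$ for all $f\in V_{m-2}$. But the Ulam distance of $\tau_A$ from the identity is $m-1-|A|-\mathbf 1[A=\emptyset]$, and its alternating sum is $-1$. □

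## 5 Minimizing the Ranking Error Approximately

By Theorem 4, exact minimization of several standard losses requires nearly complete rankings. It is then natural to ask how close a $k$-wise procedure can come. All constants in this section and in the appendices are absolute, unless stated otherwise.

### 5.1 Excess Risk

Let $c:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing and subadditive, with $c(0)=0$. We put $c(-x)=c(x)$, so that

$$|c(x)-c(y)|\le c(x-y) \tag{4}$$

for all integers $x,y$. Define

$$D_c(\sigma,\tau)=\sum_ic(\sigma(i)-\tau(i)).$$

This class contains the footrule, the Hamming distance, truncated footrules, and the losses with $c(x)=|x|^p$ for $0<p<1$. The optimal worst-case excess risk is

$$\mathcal E_k(D)=\inf_{\hat\sigma}\ \sup_P\ \big(\mathbb E\,D(\hat\sigma,P)-D^*(P)\big),$$

where the infimum is over $k$-wise procedures and the expectation is over their randomness.

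**Theorem 5** *There are constants $\delta,C>0$ such that, for every such cost $c$ and all $2\le k\le\delta m$,*

$$C^{-1}\,m\,c(\lceil m/k\rceil)\ \le\ \mathcal E_k(D_c)\ \le\ C\,m\,c(\lceil m/k\rceil).$$

*The upper bound holds for all $2\le k\le m$. It is attained by a deterministic procedure that solves one linear assignment problem.*

The upper bound is proved in Appendix A and the lower bound in Appendix B.

For the footrule, the excess risk is $\Theta(m^2/k)$, which is a fraction $\Theta(1/k)$ of the range of the loss. For the Hamming distance it is $\Theta(m)$. In the worst case, comparisons of $\delta m$ labels thus improve on guessing by only a constant factor.

The rate $1/k$ is familiar from recovering a distribution on an interval from $k$ moments [10]. The lower bound here needs more than that one-dimensional fact. All joint $k$-marginals must agree, and the hidden difference must change the optimal assignment of labels to positions.

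### 5.2 Approximation Ratio

An additive bound says little when the minimal risk is small. Let $\rho_k$ be the infimum of all $\rho$ for which some $k$-wise procedure satisfies $\mathbb E\,F(\hat\sigma,P)\le\rho F^*(P)$ for every $P$. By (1), minimizing Kendall's distance gives $\rho_k\le2$.

**Theorem 6** *There are constants $\delta,C>0$ such that, for all $2\le k\le\delta m$,*

$$1+C^{-1}\min\{1,m/k^2\}\ \le\ \rho_k\ \le\ 1+C\min\{1,m/k^2\}.$$

*The upper bound holds for all $2\le k\le m$ and is attained by a deterministic procedure.*

The two bounds are again proved in Appendices A and B. When $k$ exceeds a suitable multiple of $\sqrt m$, the procedure runs weighted voting and then corrects its output by one linear assignment.

## 6 Concluding Remarks

We have characterized the losses that RPC can minimize, which settles the question raised in [9]. Among distances, they are the combinations (3) of Kendall's and Spearman's distances, and weighted voting is optimal only for multiples of the latter. For a large class of other losses, we have determined the order of the error that remains with comparisons of $k$ labels.

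Several questions remain. We have not determined the constants in Theorems 5 and 6, nor the rates for $\delta m<k<m$. Moreover, our upper bounds assume exact marginals, and we make no claim about their sensitivity to estimation errors. The lower bounds apply all the more to procedures that only see samples from these marginals.

## A Proofs of the Upper Bounds

Both procedures replace a count by a noisy version whose distribution depends polynomially on that count. The construction uses Jackson's classical kernel. Its error profile is the one known from amplitude estimation [3].

**Lemma 7** *For every integer $d\ge1$ there are random variables $Y_0,\dots,Y_m$ with values in $\{0,\dots,m\}$ such that each function $a\mapsto\mathbb P(Y_a=y)$ is a polynomial of degree at most $d$, and*

$$\mathbb E(Y_a-a)^2\le C_0\Big(\frac{am}{d^2}+\frac{m^2}{d^4}\Big).$$

**Proof:** Let $r=\lfloor d/3\rfloor+1$. Let $\theta$ have the density $W$ on $[-\pi,\pi]$ that is proportional to $(\sin(r\theta/2)/\sin(\theta/2))^6$. This is an even trigonometric polynomial of degree $3(r-1)\le d$.

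The quotient of sines is at least $2r/\pi$ for $|\theta|\le\pi/r$, so the integral of its sixth power is $\Omega(r^5)$. Its absolute value is at most $\min\{r,\pi/|\theta|\}$. Integration gives $\mathbb E\theta^2=O(d^{-2})$ and $\mathbb E\theta^4=O(d^{-4})$.

Write $a=m\sin^2(\psi/2)$ with $\psi\in[0,\pi]$. Put $X_a=m\sin^2((\psi+\theta)/2)$, and let $Y_a$ be the integer nearest to $X_a$. Then

$$\mathbb P(Y_a=y)=\int_{E_y}W(\varphi-\psi)\,d\varphi,$$

where $E_y\subseteq[-\pi,\pi]$ is symmetric about zero and does not depend on $a$. The right-hand side is an even trigonometric polynomial in $\psi$ of degree at most $d$. It is therefore a polynomial of degree at most $d$ in $\cos\psi=1-2a/m$.

The sine is 1-Lipschitz, so $|X_a-a|\le\sqrt{am}\,|\theta|+m\theta^2/4$. Since $a$ is an integer, $|Y_a-a|\le2|X_a-a|$. Squaring and taking expectations completes the proof. □

**Proof of the upper bound in Theorem 5:** Take $d=k-1$ and define

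$$G(\sigma,\tau)=\sum_i\mathbb E\,c\big(\sigma(i)-Y_{\tau(i)}\big),$$

where the expectation is over the variables of Lemma 7. Each summand is a polynomial of degree at most $k-1$ in $\tau(i)$. By (∗), its expectation under $P$ is determined by the $k$-marginals. It depends on $\sigma$ only through $\sigma(i)$, so minimizing $G(\sigma,P)$ is a linear assignment problem.

Let $H=\lceil m/k\rceil$. Lemma 7 and the Cauchy–Schwarz inequality give $\mathbb E|Y_a-a|=O(H)$. Monotonicity and subadditivity give $c(x)\le(1+|x|/H)c(H)$. By (4), we thus have $\max|G-D_c|=O(m\,c(H))$. A minimizer of $G(\cdot,P)$ has excess risk at most twice this maximum. □

**Proof of the upper bound in Theorem 6:** Let $d=\lfloor(k-1)/2\rfloor$. If $d^2<m$, then $k^2\le16m$, and $\rho_k\le2$ suffices. Otherwise put $\eta=m/d^2$, so that $\eta\le1$ and $\eta\le16m/k^2$. Since $Y_a-a$ is an integer,

$$\mathbb E|Y_a-a|\le\mathbb E(Y_a-a)^2\le C_0\eta(a+1). \tag{5}$$

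Let $(Y'_b)$ be an independent copy of $(Y_a)$. For an integer $z$, define

$$q_z(a,b)=\mathbb E|z-Y_a+Y'_b|-\mathbb E|z-Y_0+Y'_0|+|z|.$$

This is a polynomial in $(a,b)$ of total degree at most $2d\le k-1$. For $a,b\in\{0,\dots,m\}$ it satisfies

$$\big|\,q_z(a,b)-|z-a+b|\,\big|\le5C_0\eta\,(a+b). \tag{6}$$

Indeed, the left-hand side vanishes if $a=b=0$. Otherwise $a+b\ge1$, and (5) bounds it by $C_0\eta(a+b+4)$.

Let $\pi$ be the output of weighted voting, and put

$$a_i=\#\{j:\pi(j)>\pi(i),\ \tau(j)<\tau(i)\},\qquad b_i=\#\{j:\pi(j)<\pi(i),\ \tau(j)>\tau(i)\}.$$

Then $\tau(i)=\pi(i)+a_i-b_i$ and $\sum_i(a_i+b_i)=2K(\pi,\tau)$. Define

$$G(\sigma,\tau)=\sum_iq_{\sigma(i)-\pi(i)}(a_i,b_i).$$

By (∗), the $k$-marginals determine $G(\sigma,P)$, and minimizing it is again an assignment problem. From (6), (2) and (1), for every $\sigma$,

$$|G(\sigma,P)-F(\sigma,P)|\le10C_0\eta\,K(\pi,P)\le50C_0\eta\,F^*(P).$$

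A minimizer of $G(\cdot,P)$ therefore has risk at most $(1+100C_0\eta)F^*(P)$. □

## B Proofs of the Lower Bounds

We shift a long block of labels by a random amount whose most likely value cannot be read from the $k$-marginals. Placing a random subset of labels in front of a fixed block is an idea used in [8]. Obtaining distributions with equal moments by duality from polynomial inequalities is also standard; see, e.g., [11].

The inequality we need is the following case of a theorem of Nayak and Wu [12, Theorem 1.1], applied to a polynomial in the sum of $n$ Boolean variables.

> For every $\zeta>0$ there is $\kappa>0$ with the following property. Let $\ell,\ell'\in\{0,\dots,n\}$. If a polynomial $p$ satisfies $0\le p\le1$ on $\{0,\dots,n\}$, $p(\ell)\ge\frac12+\zeta$ and $p(\ell')\le\frac12-\zeta$, then
> $$\deg p\ge\kappa\,\frac{\sqrt{\min\{\ell(n-\ell),\,\ell'(n-\ell')\}}}{|\ell-\ell'|}.$$

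**Lemma 8** *There is a constant $\gamma\in(0,1)$ with the following property. Let $N,t,h,k$ be positive integers with $t$ even, $4t\le N$, $h\le\gamma t$ and $kh\le\gamma\sqrt{tN}$. Then there are distributions $\mu_0,\mu_1$ on $\{0,\dots,N\}$ that have the same first $k$ moments, have mean at most $2t$, and satisfy*

$$\mu_0(t)\ge0.99,\qquad\mu_1(t+h)\ge0.99.$$

**Proof:** Let $\eta=1/300$, let $\kappa$ correspond to $\zeta=\eta/8$, and put $\gamma=\min\{\eta,\kappa/3\}$. Let $I=\{t/2,\dots,N\}$. We first show that every polynomial $q$ of degree at most $k$ satisfies

$$|q(t+h)-q(t)|\le\eta\max_I|q|. \tag{7}$$

If not, we may assume that $\max_I|q|=1$ and $q(t+h)-q(t)>\eta$. Let $\bar q$ be the average of $q(t)$ and $q(t+h)$. The polynomial $p(x)=\frac12+\frac14(q(x+t/2)-\bar q)$ satisfies the hypotheses of the quoted theorem with $n=N-t/2$, $\ell=t/2+h$ and $\ell'=t/2$. Both $\ell(n-\ell)$ and $\ell'(n-\ell')$ are at least $tN/4$. Hence $kh\ge\kappa\sqrt{tN}/2$, a contradiction.

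By (7) and the Hahn–Banach theorem, there are numbers $u_x$ with $\sum_{x\in I}|u_x|\le\eta$ such that

$$q(t+h)-q(t)=\sum_{x\in I}u_xq(x)$$

for all $q$ of degree at most $k$. To control the mean, apply this identity to the polynomial $t(q(x)-q(0))/x$. Rearranging gives

$$q(t+h)-q(t)=\frac h{t+h}\big(q(t+h)-q(0)\big)+\sum_{x\in I}u_x\frac tx\big(q(x)-q(0)\big).$$

Write the right-hand side as $\sum_{x=0}^Nv_xq(x)$ by collecting coefficients. Since $t/x\le2$ on $I$,

$$\sum_xv_x=0,\qquad\sum_x|v_x|\le2\gamma+4\eta\le0.02,\qquad\sum_xx|v_x|\le h+\eta t\le t.$$

Add a unit mass at $t$ to the positive part of $v$, and a unit mass at $t+h$ to its negative part. The two resulting measures agree on all polynomials of degree at most $k$. Their common total mass lies in $[1,1.01]$, and their common first moment is at most $2t$. Normalizing them gives $\mu_0$ and $\mu_1$. □

**Lemma 9** *Fix a pool of $N$ labels. Draw $s$ from a distribution $\mu$, and then draw a uniform subset $B$ of the pool of size $s$. Suppose that a ranking is built from $B$ and independent randomness, in such a way that its restriction to any set $J$ depends on $B$ only through $B\cap J$. Then its $k$-marginals depend on $\mu$ only through the first $k$ moments.*

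**Proof:** Suppose that $J$ contains $b\le k$ pool labels. Given $s$, the probability that $B\cap J$ is a specified set of $a$ of them equals $(s)_a(N-s)_{b-a}/(N)_b$, where $(x)_a$ is the falling factorial. This is a polynomial of degree $b$ in $s$. □

In both proofs below, $\delta$ is a sufficiently small constant. Since $2\le k\le\delta m$, this also makes $m$ sufficiently large.

**Proof of the lower bound in Theorem 5:** Put

$$t=2\lfloor m/16\rfloor,\qquad N=4t,\qquad n=m-N\ge m/2,\qquad h=\lfloor\gamma t/k\rfloor.$$

For small $\delta$ we have $h\ge1$ and $h=\Theta(m/k)$, and Lemma 8 applies. Write $s_0=t$ and $s_1=t+h$. Both numbers lie in $[N/4,N/2]$.

*Construction.* Call the labels $1,\dots,n$ the *core* and the others the *pool*. For $j\in\{0,1\}$, define $P_j$ as follows. Draw $s\sim\mu_j$ and a uniform set $B$ of $s$ pool labels. List $B$, then the core in its natural order, then the rest of the pool. Within each of the two pool groups, follow one independent uniform ordering of the pool. By Lemma 9, $P_0$ and $P_1$ have the same $k$-marginals.

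Given $s$, the core label $i$ is at position $s+i$. The position of each pool label is uniform on $U_s=\{1,\dots,s\}\cup\{s+n+1,\dots,m\}$. Put

$$g_s(y)=\frac1N\sum_{x\in U_s}c(x-y),\qquad f_{s,i}(y)=c(y-s-i)-g_s(y).$$

A prediction $\sigma$ gives the pool exactly the positions that it does not give the core. Its conditional risk is therefore

$$\sum_{y=1}^mg_s(y)+\sum_{i=1}^nf_{s,i}(\sigma(i)). \tag{8}$$

*The cost of misplacing a core label.* Fix $j$ and $i$, and let $y_0=s_j+i$. For every $s$ and every position $y$, (4) gives

$$f_{s,i}(y)-f_{s,i}(y_0)\ge-2c(y-y_0). \tag{9}$$

For $s=s_j$ and $y\ne y_0$, we claim that at least $N/8$ points of $U_s$ are at least as close to $y$ as to $y_0$.

- If $y>y_0$, this holds for all $x\ge m-(N-s)/2$, because $y\le m$ and $y_0\le s+n$. At least $(N-s)/2$ points of $U_s$ are of this kind.
- If $y<y_0$, it holds for all $x\le s/2+1$, because $y\ge1$ and $y_0\ge s+1$. At least $s/2$ points of $U_s$ are of this kind.

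For these points, $c(x-y)-c(x-y_0)\le0$. For all others, this difference is at most $c(y-y_0)$. Hence $g_{s_j}(y)-g_{s_j}(y_0)\le\frac78c(y-y_0)$, that is,

$$f_{s_j,i}(y)-f_{s_j,i}(y_0)\ge\tfrac18c(y-y_0). \tag{10}$$

*Conclusion.* Compare $\sigma$ with a ranking that puts every core label $i$ at position $s_j+i$. Since $0.99/8-0.02>1/10$, (8)–(10) yield

$$D_c(\sigma,P_j)-D_c^*(P_j)\ge\frac1{10}\sum_{i=1}^nc(\sigma(i)-s_j-i).$$

By (4), the two excess risks sum to at least $n\,c(h)/10$ for every $\sigma$. A $k$-wise procedure has the same output distribution under $P_0$ and $P_1$, so $\mathcal E_k(D_c)\ge m\,c(h)/40$. Finally, $h=\Theta(m/k)$ implies $c(\lceil m/k\rceil)=O(c(h))$ by monotonicity and subadditivity. □

For Theorem 6 the minimal risk must also be small. We therefore keep the pool almost sorted, and add a few labels whose exact placement matters little. These allow the prediction to shift the core cheaply.

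**Proof of the lower bound in Theorem 6:** Let $N=\lfloor m/4\rfloor$ and $h=1$. Let $t$ be the smallest even integer that is at least $\max\{1/\gamma,\ k^2/(\gamma^2N)\}$. Then $t=\Theta(1+k^2/m)$, and $t\le N/100$ for small $\delta$. Take $\mu_0,\mu_1$ from Lemma 8, and put $s_j=t+j$ for $j\in\{0,1\}$.

*Construction.* Divide the labels into $4t$ *spare* labels, a *pool* $b_1,\dots,b_N$, and a *core* $1,\dots,n$, where $n=m-N-4t\ge m/2$. To sample from $P_j$, draw $s\sim\mu_j$, a uniform set $B$ of $s$ pool labels, and an independent uniform ordering of the spare labels. Output

$$(\text{first }2t\text{ spare labels})\succ B\succ\text{core}\succ(\text{last }2t\text{ spare labels})\succ(\text{pool}\setminus B),$$

with the core and both pool groups sorted by index. By Lemma 9, $P_0$ and $P_1$ have the same $k$-marginals.

To bound the minimal risk, predict a fixed ranking of this form with $B=\emptyset$. The spare labels and the members of $B$ are each displaced by at most $m$. Every other label is displaced by at most $s$. Hence

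$$F^*(P_j)\le4tm+2m\,\mathbb Es\le8tm. \tag{11}$$

*An optimal ranking.* Fix $j$. For a label $\lambda$, let $p_y(\lambda)=P_j(\tau(\lambda)\le y)$. Let $A_y(\sigma)$ be the set of the first $y$ labels of $\sigma$. Since $F(\sigma,\tau)=\sum_y|A_y(\sigma)\,\triangle\,A_y(\tau)|$,

$$F(\sigma,P_j)=2\sum_{y=1}^m\Big(y-\sum_{\lambda\in A_y(\sigma)}p_y(\lambda)\Big). \tag{12}$$

Let $\sigma_j$ list $2t+s_j$ spare labels, then the core in order, then the remaining spare labels, then $b_1,\dots,b_N$. We show that $\sigma_j$ minimizes every term of (12). This rests on four facts.

1. A core label $i$ is at position $\sigma_j(i)$ with probability at least $0.99$. So $p_y(i)\ge0.99$ if $i\in A_y(\sigma_j)$, and $p_y(i)\le0.01$ otherwise.

2. If $b_l\notin B$, its position is at least $m-N+l=\sigma_j(b_l)$. So $p_y(b_l)\le\mathbb Es/N\le0.02$ whenever $b_l\notin A_y(\sigma_j)$.

3. The value $p_y(b_l)$ is nonincreasing in $l$. Indeed, exchanging the memberships of $b_l$ and $b_{l+1}$ in $B$ preserves probabilities. After the exchange, the position of $b_l$ is at most the former position of $b_{l+1}$.

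4. All spare labels have a common value $\nu_y$ of $p_y$, and $\nu_y\ge1/2$ for $y\ge2t$. If $y<m-N$ and $s=s_j$, at least $t$ spare labels lie beyond position $y$. So $\nu_y\le0.76$ for $y<m-N$.

For $y\le2t$, only spare labels have $p_y>0$, and $A_y(\sigma_j)$ consists of spare labels. For $2t<y<m-N$, facts 1, 2 and 4 show that $p_y\ge\nu_y$ on $A_y(\sigma_j)$ and $p_y\le\nu_y$ outside it. For $y\ge m-N$, the labels outside $A_y(\sigma_j)$ form a final segment of the pool, and by facts 1–4 none of them has a larger value than a label inside. In every case, $A_y(\sigma_j)$ carries the $y$ largest values of $p_y$. Thus $\sigma_j$ minimizes every term of (12).

*Conclusion.* For $2t<y<m-N$ and any $\sigma$, the sets $A_y(\sigma)$ and $A_y(\sigma_j)$ have equal size. The contribution of $y$ to the excess risk of $\sigma$ under $P_j$ is therefore

$$2\sum_{\lambda\in A_y(\sigma)\triangle A_y(\sigma_j)}|p_y(\lambda)-\nu_y|.$$

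By facts 1 and 4, this is at least $0.46$ if the symmetric difference contains a core label.

Now take $y=3t+i$ with $1\le i\le n$, which lies in this range. The core label $i$ belongs to $A_y(\sigma_0)$ but not to $A_y(\sigma_1)$. So $A_y(\sigma)$ disagrees with one of these two sets about $i$. Summing over $i$, the excess risks of $\sigma$ under $P_0$ and $P_1$ add up to at least $0.46n\ge m/5$.

Every $k$-wise procedure thus has expected excess risk at least $m/10$ under one of the two distributions. Together with (11), this gives

$$\rho_k\ge1+\frac1{80t}=1+\Omega\big(\min\{1,m/k^2\}\big).\qquad\square$$
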